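# How Far Spectral Edge Rigidity Extends: Fidelity Susceptibility and the Convergence of Perturbation Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the radius of convergence $R$ of Rayleigh–Schrödinger perturbation theory under Gaussian orthogonal and unitary perturbations. For every nondegenerate level of every $D$-dimensional Hamiltonian in the same symmetry class, $R$ is of order $g^{-1/2}$ in probability, where $g$ is the fidelity susceptibility. The constants depend neither on $D$ nor on the spectrum. For a fixed level at the edge of a Gaussian random matrix this gives $R\asymp D^{-1/6}$, where earlier criteria guarantee $D^{-1/3}$, and the energy correction of each fixed order $k\ge3$ has size $D^{k/6-2/3}$. Edge rigidity thus holds to all orders, and its exponent cannot be improved. When the nearest level carries a fraction $o(1/\ln D)$ of the mean susceptibility, we obtain the sharp law $R\sqrt g\to1$ in probability.

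## I. Introduction

The lowest eigenstates of a $D$-dimensional Gaussian random matrix respond weakly to generic perturbations. Their fidelity susceptibility (FS) $g$ is of order $D^{1/3}$ [1,2], compared with $D$ in the bulk [3]. Telles de Miranda and Micklitz recently obtained its edge distribution for the orthogonal (GOE) and unitary (GUE) ensembles [1]. The FS, however, is a single Taylor coefficient. How far does the rigidity that it measures extend?

The expansion $1-g\lambda^2+\dots$ of the fidelity suggests that perturbation theory works up to a coupling $\lambda\sim D^{-1/6}$. At that coupling the second-order level shift, of order $D^{-1/3}$, already far exceeds the level spacing $D^{-2/3}$. Higher orders might therefore destroy convergence much earlier. Alternatively, cancellations might let the series converge much further.

Existing bounds do not decide the question. Kato's criterion compares the norm of the perturbation with the nearest gap [4], and guarantees convergence at the edge for $|\lambda|\lesssim D^{-2/3}$. The strongest criterion we know is Wahl's [5], which uses all gaps $\Delta_m$. For a Gaussian perturbation it guarantees a radius of order $D^{1/2}(\max_m|\Delta_m|^{-1}\sum_m|\Delta_m|^{-1})^{-1/2}$, which is $D^{-1/3}$ at the edge. Zhong proved related eigenvector bounds under $\ell^p$ conditions on the inverse gaps [6].

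Convergence is limited by exceptional points, the complex couplings at which levels collide. Their overall distribution for random matrices has been studied extensively [7–10], but it does not say which of them obstructs a given level.

Our main result is that the FS itself fixes the radius of convergence $R$. For any nondegenerate level of any Hamiltonian, perturbed by a GOE or GUE matrix of the same symmetry class, we prove

$$\mathbb P\big(R\sqrt{\bar g}<\epsilon\big)\le Ce^{-c/\epsilon^2},\qquad \mathbb P\big(R\sqrt{\bar g}>K\big)\le \frac CK. \tag{1}$$

Here $\bar g$ is the FS averaged over the perturbation. Throughout, $c$ and $C$ denote positive absolute constants. For the first levels of a Gaussian matrix, Eq. (1) shows that the scale $D^{-1/6}$ is attained and cannot be exceeded.

If the nearest level carries a fraction $o(1/\ln D)$ of $\bar g$, we further show that $R\sqrt g\to1$ in probability. For real couplings, $\lambda^2\bar g=1$ is the known threshold at which an outlier joins a band [11]. Our result says that, asymptotically, this threshold is also the radius of convergence.

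Section II introduces the setting. In Sec. III we derive a determinant representation for both symmetry classes and prove Eq. (1). Section IV treats individual orders and the spectral edge, Sec. V gives the sharp constant, and Sec. VI concludes. Technical steps are proved in the appendices.

## II. Perturbation series and fidelity susceptibility

Let $H(\lambda)=H_0+\lambda V$ have dimension $D\ge2$, with

$$P(V)\propto\exp\Big(-\frac{\beta D}{4}\operatorname{Tr}V^2\Big). \tag{2}$$

Both matrices are real symmetric for $\beta=1$ and Hermitian for $\beta=2$. Unless stated otherwise, $H_0$ is fixed and probabilities refer to $V$. Our only assumption on its spectrum is that the level $E_n$ is nondegenerate.

Near $\lambda=0$ this level has an expansion $E_n(\lambda)=E_n+\sum_{k\ge1}E^{(k)}\lambda^k$, whose radius of convergence is $R$. Let $R_0\le R$ be the radius of the largest centered disk in which $E_n(\lambda)$ is analytic and remains an algebraically simple eigenvalue. The series for the eigenprojector $P_n(\lambda)$ has a radius between $R_0$ and $R$, because $E_n(\lambda)=\operatorname{Tr}H(\lambda)P_n(\lambda)$. We bound $R_0$ from below and $R$ from above, so our results also apply to the state.

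The fidelity is $F(\lambda)=\langle n|P_n(\lambda)|n\rangle=1-g\lambda^2+\dots$. With $\Delta_m=E_m-E_n$,

$$g=\sum_{m\ne n}\frac{|\langle m|V|n\rangle|^2}{\Delta_m^2},\qquad \bar g=\mathbb Eg=\frac1D\sum_{m\ne n}\Delta_m^{-2}. \tag{3}$$

By invariance of Eq. (2) we may take $H_0$ diagonal. Give the level $n$ the index $0$, and number the others by increasing $|\Delta_m|$. Set

$$u_m=\frac1{\Delta_m\sqrt{D\bar g}},\qquad s=\lambda\sqrt{\bar g},\qquad W=\sqrt D\,V. \tag{4}$$

Then $\sum_m u_m^2=1$ and $\sqrt{D\bar g}\,(H(\lambda)-E_n)=A+sW$, where $A=\operatorname{diag}(0,u_1^{-1},\dots,u_{D-1}^{-1})$. We write $z(s)=\sum_{k\ge1}z_ks^k$ for the rescaled level, and define

$$U=\operatorname{diag}(0,u_1,\dots,u_{D-1}),\qquad \sigma=\sum_mu_m,\qquad \eta=|u_1|.$$

Thus $\eta^2$ is the fraction of $\bar g$ carried by the nearest level.

We use three standard facts about Gaussian variables, with $\|f\|_p=(\mathbb E|f|^p)^{1/p}$.

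(i) For a homogeneous polynomial $f$ of degree $k$, the Wick-ordered polynomial ${:}f{:}$ is $f$ minus its orthogonal projection onto lower degrees. Hypercontractivity states that $\|{:}f{:}\|_p\le(p-1)^{k/2}\|{:}f{:}\|_2$ for $p\ge2$ [13].

(ii) For a nonzero polynomial $f$ of degree at most $k$, and $q\ge1$, the Carbery–Wright inequality [14, Theorem 8] states that

$$\mathbb P(|f|\le t^k)\le Cq\,t\,\big(\mathbb E|f|^{q/k}\big)^{-1/q}. \tag{5}$$

(iii) Let $\xi$ be a standard Gaussian vector, $T\neq0$ a self-adjoint matrix and $b$ a fixed vector, all real or all complex. Then

$$\mathbb Ee^{-t|T\xi+b|^2}\le\det(1+2tT^2)^{-1/2},\qquad \mathbb P\big(|T\xi+b|^2\le\delta\operatorname{Tr}T^2\big)\le\sqrt{e\delta}. \tag{6}$$

The first bound follows by Gaussian integration, and the second by Markov's inequality with $t=1/(2\delta\operatorname{Tr}T^2)$.

We write $X\asymp Y$ if, for every $\delta>0$, there is a $K$ such that $K^{-1}\le X/Y\le K$ with probability at least $1-\delta$ for all large $D$. The ratio $g/\bar g=\sum_m u_m^2|W_{0m}|^2$ has mean one and variance at most $2\eta^2$. Together with Eq. (6), this shows that $g\asymp\bar g$ always, and that $g/\bar g\to1$ in probability if $\eta\to0$.

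## III. Radius of convergence for Gaussian perturbations

We estimate the characteristic polynomial by expanding it in orthogonal principal minors. Bordenave, Chafaï and García-Zelada used this strategy for the spectral radius of matrices with independent entries [12]. Here we must also remove the second-order shift $-\sigma s^2$, which can be arbitrarily large.

To keep track of the fidelity, we temporarily replace $A_{00}=0$ by a complex source $a$ with $|a|\le1$. For $S\subseteq\{0,\dots,D-1\}$ let $d_S={:}\det W_S{:}$, where $W_S$ is the principal submatrix and $d_\emptyset=1$. Appendix A shows that

$$\det(A+sW-z)=\sum_Ss^{|S|}d_S\int d\mu(t)\prod_{j\notin S}(A_{jj}-z-ist), \tag{7}$$

where $\mu$ is the standard Gaussian measure on $\mathbb R$. It also shows that the $d_S$ are mutually orthogonal, with $\|d_S\|_2^2\le(|S|+1)!$.

Define

$$q_S(w)=e^{\sigma w}\prod_{m\ge1}u_m\prod_{j\notin S}(A_{jj}-w),\qquad \Psi_k(w)=\sum_{|S|=k}d_S\,q_S(w),$$

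$$\Phi(\zeta,s)=\sum_ks^k\int d\mu(t)\,\Psi_k(\zeta+ist). \tag{8}$$

The contour shift $t\to t-i\sigma s$ in Eq. (7) gives

$$\Big(\prod_mu_m\Big)\det(A+sW-z)=e^{-\sigma z-\sigma^2s^2/2}\,\Phi(z+\sigma s^2,s). \tag{9}$$

The zeros of the entire function $\Phi(\cdot,s)$ are therefore the eigenvalues shifted by $\sigma s^2$, with the same multiplicities.

This function obeys a bound that is independent of the spectrum. Fix $0<r<1$. Using orthogonality, $(k+1)!=\int_0^\infty x^{k+1}e^{-x}dx$, and $1+y\le e^y$, we find

$$\begin{aligned}\sum_kr^{2k}\|\Psi_k(w)\|_2^2&\le\int_0^\infty\! dx\,xe^{-x}\big(|a-w|^2+xr^2\big)\prod_m\Big[\big(|1-u_mw|^2+xr^2u_m^2\big)e^{2u_m\operatorname{Re}w}\Big]\\&\le e^{|w|^2}\int_0^\infty\! dx\,x\,\big(|a-w|^2+x\big)e^{-(1-r^2)x}.\end{aligned}$$

The terms linear in $u_m$ have canceled, leaving only $\sum_m u_m^2=1$. Hence, with $C_r$ depending on $r$ alone,

$$\|\Psi_k(w)\|_2\le C_r\,r^{-k}(1+|w|)\,e^{|w|^2/2}. \tag{10}$$

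### A. Convergence

Let $p\ge2$ and $s_p=1/(4\sqrt p)$. Take $r=1/2$ in Eq. (10) and apply hypercontractivity to each $\Psi_k$. For $|\zeta|,|a|\le1$ and $|s|\le s_p$, this gives

$$\|\Phi(\zeta,s)\|_p\le C\sum_k(2\sqrt p\,s_p)^k\int d\mu(t)\,(2+|t|)\,e^{1+s_p^2t^2}\le C.$$

Let $M$ be the maximum of $|\Phi|$ over $|\zeta|,|a|\le1/2$ and $|s|\le s_p/2$. By Cauchy's formula, $M$ is at most eight times the average of $|\Phi|$ over $|\zeta|=|a|=1$, $|s|=s_p$. Thus $\|M\|_p\le C_1$ for an absolute constant $C_1$, and $M\le eC_1$ with probability at least $1-e^{-p}$.

On this event, the Schwarz lemma gives, for $|\zeta|,|a|\le1/2$,

$$|\Phi(\zeta,s)-\Phi(\zeta,0)|\le\frac{4M|s|}{s_p}<\frac18\qquad\text{if }|s|\le \frac{c_0}{\sqrt p},$$

where $c_0$ is a small absolute constant. On the other hand,

$$\Phi(\zeta,0)=(a-\zeta)\prod_m(1-u_m\zeta)e^{u_m\zeta}.$$

Since $|\ln(1-x)+x|\le|x|^2$ for $|x|\le1/2$, its modulus is at least $e^{-1/4}/4>1/8$ when $|\zeta|=1/2$ and $|a|\le1/4$.

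By Rouché's theorem, $\Phi(\cdot,s)$ has exactly one zero $\zeta(a,s)$ in $|\zeta|<1/2$, simultaneously for all these $a$ and $s$. The zero is simple, hence analytic in $(a,s)$, and $\zeta(0,s)=z(s)+\sigma s^2$. First-order perturbation theory in $a$ identifies $\partial_a\zeta(0,s)$ with the fidelity, so Cauchy's estimate gives $|F|\le2$.

Now choose $p=c_0^2/\epsilon^2$. If this is less than $2$, the following statement is trivial for large enough $C$.

**Theorem 1.** *Let $E_n$ be a nondegenerate level of $H_0$, let $V$ be as in Eq. (2), and let $\epsilon>0$. With probability at least $1-Ce^{-c/\epsilon^2}$, we have $R_0\ge\epsilon/\sqrt{\bar g}$ and, for all complex $|\lambda|<\epsilon/\sqrt{\bar g}$,*

$$|F(\lambda)|\le2,\qquad \big|E_n(\lambda)-E_n-\lambda^2\,\mathbb EE^{(2)}\big|\le\frac1{2\sqrt{D\bar g}}. \tag{11}$$

On this event the $k$th Taylor coefficient of the fidelity is at most $2(\sqrt{\bar g}/\epsilon)^k$ in modulus, for every $k$. The mean FS therefore controls all higher susceptibilities.

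The Gaussian form of the probability bound is optimal. For $D=2$, the discriminant gives

$$R\sqrt{\bar g}=\big[(W_{00}-W_{11})^2+4|W_{01}|^2\big]^{-1/2}. \tag{12}$$

### B. Divergence

From now on $a=0$. To bound $R$ from above, we must exclude cancellations among the terms of high order. We do so by averaging over phases.

Let $\varphi$ be either the logarithm of the modulus of a polynomial in the matrix entries, or the logarithm of the spectral radius, $\ln\operatorname{spr}$. In both cases $\tau\mapsto\varphi(M+\tau N)$ is subharmonic, in the second by Vesentini's theorem [15]. Consequently,

$$\mathbb E\varphi(M+N)\ge\mathbb E\varphi(M) \tag{13}$$

whenever the conditional law of $N$ given $M$ is invariant under multiplication by phases.

The coefficient $z_k(W)$ is a homogeneous polynomial of degree $k$ in the entries of $W$, and is defined for all complex matrices. Let $W_1,W_2$ be independent copies of $W$, and put $X=(W_1+iW_2)/2$. For each $\theta$, the matrix

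$$W_1\cos\theta+W_2\sin\theta=e^{-i\theta}\big(X+e^{2i\theta}X^\dagger\big)$$

has the law of $W$. Averaging over $\theta$, and using homogeneity and subharmonicity, gives

$$\mathbb E\ln|z_k(W)|\ge\mathbb E\ln|z_k(X)|. \tag{14}$$

For the GUE, $X$ has independent circular Gaussian entries of variance $1/2$. For the GOE, it is complex symmetric, and its entries with $i\le j$ are independent circular Gaussians of variance $(1+\delta_{ij})/2$.

Separate the row and column with index $0$, and introduce

$$X_\tau=\begin{pmatrix}\tau^3X_{00}&\tau y^T\\ \tau x&X'\end{pmatrix},\qquad X_1=X.$$

For $|\tau|=1$ this matrix has the law of $X$. With $U'=\operatorname{diag}(u_1,\dots,u_{D-1})$, the eigenvalue equation for $A+sX_\tau$ reads

$$z=s\tau^3X_{00}-s^2\tau^2\,y^T(U'^{-1}+sX'-z)^{-1}x.$$

For $k\ge2$ it follows that

$$z_k(X_\tau)=(-1)^{k-1}\tau^2\,y^TLx+O(\tau^3),\qquad L=(U'X')^{k-2}U'.$$

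Jensen's formula for the polynomial $\tau^{-2}z_k(X_\tau)$ now yields $\mathbb E\ln|z_k(X)|\ge\mathbb E\ln|y^TLx|$.

Next we condition on $X'$. For the GUE, $x$ and $y$ are independent, and we use the singular value decomposition of $L$. For the GOE, $y=x$ and $L$ is symmetric, and we use its Takagi decomposition. In either case $y^TLx$ has the law of $\sum_i l_iy_ix_i$, where the $l_i$ are the singular values of $L$. The summands are independent and phase invariant, so Eq. (13) lets us retain only the one with the largest $l_i$. Therefore

$$\mathbb E\ln|z_k(W)|\ge\mathbb E\ln\|L\|-C\ge(k-2)\,\mathbb E\ln\operatorname{spr}(U'X')+\ln|u_{D-1}|-C.$$

Appendices B and C prove, for the GUE and GOE respectively, that

$$\mathbb E\ln\operatorname{spr}(U'X')\ge-C. \tag{15}$$

At fixed $H_0$ and for all sufficiently large $k$, we thus have $\mathbb E|z_k|^{1/k}\ge\exp(k^{-1}\mathbb E\ln|z_k|)\ge c$. Equation (5) with $q=1$ gives $\mathbb P(|z_k|\le K^{-k})\le C/K$. If $R\sqrt{\bar g}>K$, then $|z_k|\le K^{-k}$ for all large $k$. Fatou's lemma completes the proof of the following bound.

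**Theorem 2.** *Let $E_n$ be a nondegenerate level of $H_0$, and let $V$ be as in Eq. (2). For every $K>0$,*

$$\mathbb P\big(R\sqrt{\bar g}>K\big)\le C/K. \tag{16}$$

Both theorems are uniform in $H_0$, so they also apply when $H_0$ and the chosen level are random and independent of $V$. In all these cases $R_0\asymp R\asymp g^{-1/2}$. For example, the bulk scaling $g\asymp D$ of Ref. [3] corresponds to $R\asymp D^{-1/2}$.

## IV. Rigidity at all orders

### A. Individual coefficients

Theorem 2 concerns arbitrarily high orders. To bound a given order from below, we combine Wigner's $2k+1$ rule [17] with successive Gaussian conditioning, as used by Bolthausen [18].

Write the eigenvector as $\psi=\sum_ks^k\psi_k$, with $\psi_0=e_0$ and $\psi_k\perp e_0$ for $k\ge1$. Then

$$z_{k+1}=e_0^\dagger W\psi_k,\qquad \psi_{k+1}=-U\Big(W\psi_k-\sum_{j=1}^kz_j\psi_{k+1-j}\Big). \tag{17}$$

Let $\mathcal F_k$ be the information contained in $W\psi_0,\dots,W\psi_{k-1}$. It determines $\psi_0,\dots,\psi_k$ and $z_1,\dots,z_k$.

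For real $s$, put $\phi=\sum_{j\le k}s^j\psi_j$. The Hermitian matrix $A+sW-z(s)$ annihilates $\psi$, so its quadratic form takes the same value on $\phi$ and on $\psi-\phi$. Hence

$$z(s)=\frac{\phi^\dagger(A+sW)\phi}{\phi^\dagger\phi}-s^{2k+2}\psi_{k+1}^\dagger A\psi_{k+1}+O(s^{2k+3}).$$

The only ingredient of the quotient not determined by $\mathcal F_k$ is $\psi_k^\dagger W\psi_k$. Since $\phi^\dagger\phi=1+O(s^2)$, we obtain

$$z_{2k+1}\doteq\psi_k^\dagger W\psi_k,\qquad z_{2k+2}\doteq-\psi_{k+1}^\dagger A\psi_{k+1}, \tag{18}$$

where $\doteq$ means equality up to a term determined by $\mathcal F_k$.

Let $Q_k$ project onto the orthogonal complement of $\psi_0,\dots,\psi_{k-1}$. Set $\ell_k=|Q_k\psi_k|$, so that $\ell_0=1$, and $T_k=Q_{k+1}UQ_{k+1}$. Since $U-T_k$ has rank at most $2k+2$, the Eckart–Young theorem gives

$$\operatorname{Tr}T_k^2\ge\sum_{m>2k+2}u_m^2\ge1-(2k+2)\eta^2. \tag{19}$$

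Also $\|T_k\|\le\eta$.

By rotational invariance and induction, $\mathcal F_k$ determines $W-Q_kWQ_k$, while $Q_kWQ_k$ remains a Gaussian matrix of the same class on the range of $Q_k$. With $v=Q_k\psi_k/\ell_k$, we can therefore write

$$Q_kWv=hv+Q_{k+1}\xi.$$

Given $\mathcal F_k$, the scalar $h$ is a centered real Gaussian of variance $2/\beta$, and $\xi$ is an independent standard Gaussian vector. Inserting this into Eqs. (17) and (18) gives

$$\begin{aligned}z_{2k+1}&\doteq\ell_k^2h,\\ z_{2k+2}&=-\ell_k^2\,\xi^\dagger T_k\xi+(\text{terms of degree at most one in }\xi),\\ \ell_{k+1}&=\ell_k\,|T_k\xi+b|.\end{aligned} \tag{20}$$

The vector $b$ and the unspecified coefficients depend only on $\mathcal F_k$ and $h$. We use these relations only when $T_0,\dots,T_k$ are nonzero, in which case all the $\ell_j$ involved are almost surely positive.

### B. Spectral edge

Now draw $H_0$ from Eq. (2), independently of $V$, and let $E_n$ be its $n$th lowest level, with $n$ fixed. Let $x_1<x_2<\dots$ be the levels in the variable $x=D^{2/3}(E+2)$. We need two known results. Any fixed number of the first $x_j$ converge jointly in law to almost surely distinct points [19]. The mean counting function differs from its semicircle value by at most a constant, uniformly in energy [20,21].

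The second result bounds the mean number of $x_j\le t$ by $Ct^{3/2}$ for $t\ge1$. Summing over dyadic intervals gives $\mathbb E\sum_{x_j\ge1}x_j^{-2}\le C$. Consider

$$D^{-1/3}\bar g=\sum_{j\ne n}(x_j-x_n)^{-2}.$$

If $|x_n|\le K$ with $K\ge1$, the levels with $x_j\ge2K$ contribute at most $4\sum_{x_j\ge1}x_j^{-2}$. The number of remaining levels and their inverse distances from $x_n$ are bounded in probability. The term $j=n+1$ supplies a lower bound. Thus $\bar g\asymp D^{1/3}$, in agreement with Refs. [1,2], and $|u_m|\asymp1$ for each fixed $m$.

By Eq. (19), $\operatorname{Tr}T_k^2$ is then bounded away from zero in probability for each fixed $k$. Equations (6) and (20) give the same conclusion for $\ell_k$, by induction, and hence for $|z_{2k+1}|$. The conditional second moment of $z_{2k+2}$ is at least $\ell_k^4\operatorname{Tr}T_k^2$. Equation (5), with degree two and $q=4$, therefore bounds $|z_{2k+2}|$ away from zero as well.

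Conversely, on the event of Theorem 1, Cauchy's estimate gives $|z_k|\le\epsilon^{-k}$ for $k\ge3$. Restoring units through $E^{(k)}=z_k\,\bar g^{k/2}/\sqrt{D\bar g}$, we arrive at the edge result.

**Theorem 3.** *Let $H_0$ and $V$ be independent matrices from the same ensemble (2), with $\beta=1$ or $2$. For the $n$th lowest level, with $n$ fixed and $D\to\infty$,*

$$R_0\asymp R\asymp D^{-1/6},\qquad |E^{(k)}|\asymp D^{k/6-2/3}\quad\text{for each fixed }k\ge3. \tag{21}$$

The large second-order shift noted in the Introduction is therefore harmless. Equation (9) removes it as a common translation of the levels. Each later order contributes about one level spacing at $\lambda\sim D^{-1/6}$.

## V. Isolated levels

At the Airy edge, a few neighbors carry a finite fraction of the FS. We now consider a sequence of Hamiltonians with $\eta\to0$. This forces $D\to\infty$, since $\eta^2\ge1/(D-1)$.

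Write $u_S=\prod_{m\in S\setminus\{0\}}u_m$, and introduce the generating functions

$$Z_0(s)=\sum_{S\not\ni0}s^{|S|}u_Sd_S,\qquad Z_1(s)=\sum_{S\ni0}s^{|S|}u_Sd_S. \tag{22}$$

The sum of $u_S^2$ over $k$-element subsets of $\{1,\dots,D-1\}$ is at most $1/k!$. The $k$th coefficient of either function therefore has $L^2$ norm at most $k+1$. In particular, both are bounded in probability on each disk $|s|\le r<1$. Appendix D proves the same for $1/Z_0$.

For fixed $k$ and $w$, uniformly over $|S|=k$,

$$e^{\sigma w}\prod_{m\ge1,\ m\notin S}(1-u_mw)\longrightarrow e^{-w^2/2}.$$

For $|s|<1$, Eq. (10), with its parameter $r$ chosen between $|s|$ and $1$, justifies taking this limit under the sum and integral in Eq. (8). Performing the Gaussian integral, we find $\|\Phi-\Phi_*\|_2\to0$, where

$$\Phi_*(\zeta,s)=\frac{e^{-\zeta^2/[2(1-s^2)]}}{\sqrt{1-s^2}}\Big[Z_1(s)-\frac{\zeta Z_0(s)}{1-s^2}\Big]. \tag{23}$$

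These norms are locally uniformly bounded. By Cauchy's formula, $\Phi-\Phi_*\to0$ in probability, uniformly on compact subsets of $\mathbb C\times\{|s|<1\}$.

Suppose that $|Z_1|\le K$ and $|Z_0|\ge1/K$ on $|s|\le r$. This has probability arbitrarily close to one for large $K$ and $D$. The only zero of $\Phi_*(\cdot,s)$ then lies in $|\zeta|\le2K^2$. On $|\zeta|=4K^2$, its modulus is bounded below by a positive number depending only on $r$ and $K$. Rouché's theorem gives a unique simple zero of $\Phi$ inside this circle for every $|s|\le r$, outside an event of vanishing probability. Hence $\mathbb P(R_0\sqrt{\bar g}\ge r)\to1$ for every $r<1$.

For the converse, assume that $\eta^2\ln D\to0$. Concavity of the logarithm and $\|T_j\|\le\eta$ give

$$\det(1+2tT_j^2)\ge(1+2t\eta^2)^{\operatorname{Tr}T_j^2/\eta^2}.$$

Integrating the first bound of Eq. (6) over $t>0$, we obtain

$$\mathbb E\big[\ell_j^2/\ell_{j+1}^2\,\big|\,\mathcal F_j\big]\le\big(\operatorname{Tr}T_j^2-2\eta^2\big)^{-1},$$

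provided the right-hand side is positive. Equations (19) and (20) then imply, for $(2k+2)\eta^2<1$,

$$\mathbb P(|z_{2k+1}|\le t)\le t\,\mathbb E\ell_k^{-2}\le t\,\big[1-(2k+2)\eta^2\big]^{-k}. \tag{24}$$

Fix $\rho>1$ and suppose that $R\sqrt{\bar g}>\rho$. By analytic continuation, $z(s)$ is an eigenvalue of $A+sW$ on $|s|=\rho$. Since $A$ is Hermitian, $|\operatorname{Im}z(s)|\le\rho\|W\|$ there. Taking Fourier coefficients gives $|z_{2k+1}|\le2\|W\|\rho^{-2k}$.

Choose $k=\lceil3\ln D/\ln\rho\rceil$. Then $k\eta^2\to0$, so the right-hand side of Eq. (24) is eventually at most $t\rho^k$. Also $\mathbb P(\|W\|>D^2)\le2/D^2$, because $\mathbb E\operatorname{Tr}W^2\le2D^2$. Therefore

$$\mathbb P(R\sqrt{\bar g}>\rho)\le2D^2\rho^{-k}+2D^{-2}\longrightarrow0.$$

Since $g/\bar g\to1$, we have proved the sharp form of Eq. (1).

**Theorem 4.** *Consider a sequence of Hamiltonians with a nondegenerate level, perturbed as in Eq. (2). If $\eta\to0$, then $\mathbb P(R_0\sqrt g\ge r)\to1$ for every $r<1$. If moreover $\eta^2\ln D\to0$, then*

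$$R_0\sqrt g\to1,\qquad R\sqrt g\to1\qquad\text{in probability}. \tag{25}$$

The hypothesis holds for a nondegenerate ground state of any $N$-qubit Hamiltonian whose norm and inverse gap are polynomial in $N$, since then $\eta^2\le2^{-N}\operatorname{poly}(N)$. Some hypothesis is necessary, because Eq. (12) gives $R\sqrt g\le1/2$ for two levels.

## VI. Conclusion

We have shown that, under GOE and GUE perturbations, the FS of a nondegenerate level determines the order of the radius of convergence of its perturbation series, for every spectrum. For the first levels of a Gaussian matrix, the rigidity found in Refs. [1,2] extends to all orders and to complex couplings of order $D^{-1/6}$. The lower bounds on the coefficients show that the series does not converge on any larger scale.

We have not determined a limiting distribution for $D^{1/6}R$ or the optimal decay in Eq. (16). We also do not know whether the logarithm in Theorem 4 can be removed.

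## Appendix A: Derivation of Eq. (7)

Expand $\det W_S$ over permutations. Each term is a product of independent factors: $W_{ii}$ for a fixed point, $|W_{ij}|^2$ for a transposition, and single off-diagonal entries along longer cycles. Wick ordering therefore just replaces each $|W_{ij}|^2$ by $|W_{ij}|^2-1$.

In the expansion of $\det(A+sW-z)$, write each transposition factor as $(|W_{ij}|^2-1)+1$. Collect the indices covered by centered random factors into $S$. Their total contribution is $s^{|S|}d_S$. Every remaining index either contributes $A_{jj}-z$ or is paired with another remaining index, with weight $-s^2$ per pair. A set of $2l$ indices has $(2l-1)!!$ pairings, and

$$(2l-1)!!\,(-s^2)^l=\int d\mu(t)\,(-ist)^{2l},$$

while odd moments vanish. This standard representation of a sum over matchings (cf. Ref. [16]) gives Eq. (7).

For $i\ne j$, the variables $1$, $W_{ij}$ and $|W_{ij}|^2-1$ are mutually orthogonal. For the GUE, $W_{ji}$ is orthogonal to all three. Two Wick-ordered permutation terms are thus orthogonal unless they have the same cycles, where for the GOE a cycle is identified with its reverse. In particular, different sets $S$ give orthogonal $d_S$.

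Let $|S|=k$. For the GUE each term has unit norm, so $\|d_S\|_2^2=k!$. For the GOE each cycle contributes a factor of two, from its variance if its length is one or two, and from reversal otherwise. Hence $\|d_S\|_2^2=\sum_\pi2^{\#\text{cycles}(\pi)}=(k+1)!$.

## Appendix B: GUE spectral radius

Let $Y$ be a $d\times d$ matrix of independent circular Gaussians with $\mathbb E|Y_{ij}|^2=v_i^2$ and $\sum_iv_i^2=1$. We show that

$$\mathbb E\ln\operatorname{spr}Y\ge-C. \tag{B1}$$

For the GUE, Eq. (15) is the case $Y=\sqrt2\,U'X'$.

Let $v_1^2$ be the largest variance, $\Sigma=\operatorname{diag}(v_i^2)$, and $k=\lceil1/(2v_1^2)\rceil\le d$. Starting from $f_1=e_1$, construct orthonormal vectors $f_1,\dots,f_k$ by Arnoldi iteration. That is, set $y_j=Yf_j$, and let $h_jf_{j+1}$, with $h_j\ge0$, be the component of $y_j$ orthogonal to $f_1,\dots,f_j$.

Given $y_1,\dots,y_{j-1}$, the vector $y_j$ is circular Gaussian with covariance $\Sigma$. For $j<k$, the variable $h_j^2$ is therefore a weighted sum of unit exponential variables, with total weight at least $1-jv_1^2\ge1/2$. Concavity gives $\mathbb E\ln h_j^2\ge-\ln2-\gamma_E$, where $\gamma_E$ is Euler's constant.

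Let $\Pi$ project onto the span of $f_1,\dots,f_k$. Given $y_1,\dots,y_k$, the matrix $Y\Pi$ is fixed and $Y(1-\Pi)$ is phase invariant. Equation (13) lets us discard the latter. The nonzero eigenvalues of $Y\Pi$ are those of the $k\times k$ Hessenberg matrix $G_{ij}=f_i^\dagger y_j$. Hence

$$\mathbb E\ln\operatorname{spr}Y\ge k^{-1}\,\mathbb E\ln|\det G|.$$

Expansion along the last column gives $\det G=b^\dagger y_k$, where $b$ is determined by $y_1,\dots,y_{k-1}$ and $|b^\dagger e_1|=h_1\cdots h_{k-1}$. The determinant is thus conditionally circular Gaussian, with variance

$$b^\dagger\Sigma b\ge v_1^2\,h_1^2\cdots h_{k-1}^2.$$

Since $v_1^2\ge1/(2k)\ge2^{-k}$, we obtain $\mathbb E\ln|\det G|^2\ge-k(\ln4+\gamma_E)$. This proves Eq. (B1).

## Appendix C: GOE spectral radius

The matrix $U'X'$ is similar to $M=U'^{1/2}X'U'^{1/2}$, for any choice of the square roots $u_m^{1/2}$. This matrix is complex symmetric. Its entries with $i\le j$ are independent circular Gaussians of variance $(1+\delta_{ij})|u_iu_j|/2$. By Eq. (13), lowering any of these variances cannot increase $\mathbb E\ln\operatorname{spr}M$.

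If $u_1^2\ge1/3$, retain only $M_{11}$, and Eq. (15) follows. Otherwise, lower $|u_{2i-1}|$ to $v_i=|u_{2i}|$ for each $i$, and delete a final unpaired index if there is one. Then

$$\sum_iv_i^2\ge\frac{1-u_1^2}{2}\ge\frac13.$$

List the odd indices first and let $v=\operatorname{diag}(v_i)$. The new matrix is

$$M=(1_2\otimes v^{1/2})\,X''\,(1_2\otimes v^{1/2})=\begin{pmatrix}M_1&Y\\Y^T&M_2\end{pmatrix},$$

where $X''$ is complex symmetric with density proportional to $\exp(-\operatorname{Tr}X''^\dagger X'')$. This density is invariant under unitary congruence. Therefore $M$ has the same law as $OMO^T$, where

$$O=\frac1{\sqrt2}\begin{pmatrix}1&1\\i&-i\end{pmatrix}\otimes1.$$

The matrix $OMO^T$ has the same spectrum as

$$O^TOM=\begin{pmatrix}Y^T&M_2\\M_1&Y\end{pmatrix}.$$

Discarding $M_1$ and $M_2$ by Eq. (13) leaves the spectrum of $Y$. Finally, $Y$ is similar to $v^{1/2}Yv^{-1/2}$, which has independent circular entries of variance $v_i^2/2$. Equation (B1), rescaled by $(\sum_iv_i^2/2)^{1/2}\ge6^{-1/2}$, proves Eq. (15).

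## Appendix D: Limit of the generating function

We show that, as $\eta\to0$, the function $Z_0$ converges in law to a function without zeros in the unit disk. With $t_j=\operatorname{Tr}(UW)^j$, the coefficients of $Z_0$ are the Wick-ordered coefficients of the formal series

$$\det(1+sUW)=\exp\sum_{j\ge1}\frac{(-1)^{j-1}}j\,t_js^j.$$

Each is a fixed linear combination of monomials ${:}t_{j_1}\cdots t_{j_l}{:}$.

Represent $t_j$ by a $j$-gon whose sides carry $W$ and whose corners carry $U$. We compute the mean of a product of Wick-ordered monomials by Wick's theorem, using

$$\mathbb EW_{ab}W_{cd}=\delta_{ad}\delta_{bc}+(2/\beta-1)\,\delta_{ac}\delta_{bd}.$$

The mean is a finite sum over gluings of the sides in pairs, with one orientation per pair for the GUE and two for the GOE. Sides belonging to the same monomial are never glued. A gluing contributes a factor $\operatorname{Tr}U^d$ for each class of $d$ identified corners.

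Glued sides belong to different polygons, so $d\ge2$ for every class. Since $\operatorname{Tr}U^2=1$ and $|\operatorname{Tr}U^d|\le\eta^{d-2}$, only gluings with all $d=2$ survive. In such a gluing, once two sides are glued, their neighbors must also be glued to each other. The polygons are therefore matched in pairs of equal length along their entire boundaries. Two $j$-gons can be matched in $2j/\beta$ ways.

The limiting joint moments are thus those of the monomials ${:}\gamma_{j_1}\cdots\gamma_{j_l}{:}$, where the $\gamma_j$ are independent centered real Gaussians of variance $2j/\beta$. In particular, the ${:}t_j{:}$ converge jointly in law to the $\gamma_j$.

Each ${:}\gamma_{j_1}\cdots\gamma_{j_l}{:}$ is an ordinary polynomial in the $\gamma_j$. By the convergence of moments, ${:}t_{j_1}\cdots t_{j_l}{:}$ differs from the same polynomial in the ${:}t_j{:}$ by a term that vanishes in $L^2$. Any finite set of coefficients of $Z_0$ therefore converges in law to the corresponding coefficients of

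$${:}\exp\sum_{j\ge1}\frac{(-1)^{j-1}}j\gamma_js^j{:}\;=(1-s^2)^{1/\beta}\exp\sum_{j\ge1}\frac{(-1)^{j-1}}j\gamma_js^j. \tag{D1}$$

The coefficient bound below Eq. (22) upgrades this to convergence in law in the uniform norm on each disk $|s|\le r<1$. The series in the exponent converges almost surely in the unit disk, so the limit has no zeros there. Hence $\max_{|s|\le r}|Z_0(s)|^{-1}$ is bounded in probability.
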